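# Nonparametric Detection of Return Predictability With Predetermined and Generated Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictors of stock returns react to past returns, are persistent, and are often generated in a prior estimation step. We ask how much variance they must explain before a test can distinguish the model from a constant mean. We assume sub-Gaussian martingale difference errors and a conditional mean that is a Hölder function, of known order $s$, of $d$ bounded regressors. Neither stationarity nor mixing is assumed. Dependence is measured by the total mass $A$ of the upper envelope of the regressors' one-step predictive laws. For $n$ observations and $2\le A\le n$, we determine the minimax detection boundary up to logarithmic factors, for all $s$ and $d$. For $s\ge d/2$ it is the smaller of $A^{2d/(4s+3d)}n^{-(4s+d)/(4s+3d)}$ and the estimation rate $n^{-2s/(2s+d)}$. One test attains the boundary without knowing $A$ or a dominating measure, and its size tends to zero for every regressor process in the model. The test covers regressors generated in real time and extends to overlapping returns of fixed horizon.

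*Keywords:* Predictability; Stock returns; Generated regressors; Feedback; Minimax testing

*JEL:* C12; C14; C22; C58; G17

## 1. Introduction and Motivation

Whether any variable forecasts the equity premium better than the historical mean is a long-standing dispute, see Welch and Goyal (2008) and Campbell and Thompson (2008). Scholz et al. (2016) approach it nonparametrically. They forecast the bond yield, use this forecast as a regressor for excess stock returns, and report a large gain in validated $R^2$. Their theory gives consistency of the smoother under algebraic mixing. It does not address how large an $R^2$ must be before it can be told from zero.

Three features make this question hard. Valuation ratios respond to past returns (Stambaugh, 1999). They are persistent, so that next year's value is confined to a small and moving part of the state space. Finally, a generated regressor that accompanies its own inputs places the covariates on a surface, and this surface moves whenever the first step is refitted. There is then no design density, let alone one bounded away from zero.

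For independent data with a regular design and $s>d/4$, the smallest detectable explained variance is of order $n^{-4s/(4s+d)}$, see Ingster and Suslina (2003) and Guerre and Lavergne (2002). This is well below the squared estimation error $n^{-2s/(2s+d)}$. Guay and Guerre (2006) develop adaptive tests for mixing regressions, and Kasparis et al. (2015) give nonparametric predictability tests for fractional and nearly integrated predictors. Work on generated regressors, such as Sperlich (2009), Mammen et al. (2012) and Wu et al. (2026), concentrates on estimation.

In online learning, covariates whose conditional laws are at most $A$ times a fixed probability measure are called smoothed (Rakhlin et al., 2011; Haghtalab et al., 2021). Block et al. (2024) bound the prediction error for such data when that measure is unknown. Lin et al. (2023) study the cost of adaptively chosen regressors in linear models. To our knowledge, the detection boundary for smoothed regressors has not been determined.

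We determine it up to logarithms, for Hölder regression functions of known smoothness and sub-Gaussian martingale difference errors. For fixed $A\ge2$ it lies strictly between the two classical rates. It rises as a power of $A$ and meets the estimation rate at an explicit threshold, which never exceeds $n^{1/4}$. Our test needs no knowledge of the regressor process. The matching lower bound is a worst case over nonstationary processes, and it holds even if the predictive Lebesgue densities are known to be at most $A$.

The test is a cascade of trading strategies. Each strategy recovers the signal at half or more of the dates offered to it and hands the others to a coarser strategy. We borrow the quadratic potential of defensive forecasting (Vovk et al., 2005), iterative reweighting (Clarkson, 1995), the determinant argument of Lai and Wei (1982), and well-conditioned bases as used in $\ell_1$ sampling (Dasgupta et al., 2009). The lower bound uses Ingster's random signs and, for $s<d/2$, the splitting of posterior beliefs of Aumann and Maschler (1995).

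Section 2 sets up the model. Section 3 constructs the test and states the results, Section 4 applies them to return prediction, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. The prediction framework

Let $(X_t,Y_t)$, $t=1,\dots,n$, be adapted to a filtration $(\mathcal F_t)$. The regressor $X_t\in[0,1]^d$ is seen before the excess return $Y_t$. After rescaling the returns, we assume
$$Y_t=m(X_t)+\varepsilon_t,\qquad \mathbb E\big[e^{\gamma\varepsilon_t}\mid\mathcal F_{t-1},X_t\big]\le e^{\gamma^2/2}\quad\text{for all }\gamma\in\mathbb R. \tag{1}$$
The function $m$ lies in the Hölder ball $\Sigma(s,L)$, with $s,L>0$ known. That is, its derivatives of order at most $r=\lceil s\rceil-1$ are bounded by $L$, and those of order $r$ are $(s-r)$-Hölder with constant $L$. Write $\mathcal P$ for the class of all such processes and $\mathcal P_0$ for those with $m$ equal to an unknown constant.

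We measure predictability by the explained variance along the sample,
$$V_n=\min_{\mu\in\mathbb R}\frac1n\sum_{t=1}^n\{m(X_t)-\mu\}^2 .$$
Divided by the variance of returns, it is the $R^2$ of the ideal forecast against the best constant.

Let $P_t$ be the conditional law of $X_t$ given $\mathcal F_{t-1}$. Let $\nu$ be the smallest measure with $P_t\le\nu$ for all $t\le n$. Its density with respect to $\sum_tP_t$ is the pointwise maximum of the densities of the $P_t$. The *envelope mass* is the random variable
$$A_n=\nu([0,1]^d)\in[1,n]. \tag{2}$$
It equals one when the regressors are identically distributed and independent of the past. It is at most $A$ when all $P_t$ have densities bounded by $A$ with respect to one probability measure. That measure may be unknown, singular, or dependent on the realised path.

The boundary will be
$$\rho_n(A)=\begin{cases}\min\big\{n^{-\frac{2s}{2s+d}},\ A^{\frac{2d}{4s+3d}}\,n^{-\frac{4s+d}{4s+3d}}\big\},& s\ge d/2,\\[4pt] \min\big\{n^{-\frac{2s}{2s+d}},\ (A\,n^{-1-s/d})^{\frac{2s}{3s+d}}\big\},& s<d/2.\end{cases} \tag{3}$$
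Put $u=s/d$ and $\kappa=\min(u,1/2)$. In both cases the two terms of the minimum agree at $A^*=n^{\kappa-u/(2u+1)}$.

## 3. Mathematical justification

Throughout, $\ell=\log n$, the sample size is large, and $C$ denotes constants depending only on $(s,d,L)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $n^Ce^{-\ell^2}$, uniformly over $\mathcal P$. Polynomially many such events can be intersected.

We begin with two standard exponential inequalities.

**Lemma 3.1.** *Let $\gamma,x,j>0$ be constants.*

*(a) If each $\alpha_t$ is determined by $\mathcal F_{t-1}$ and $X_t$, then $|\sum_t\alpha_t\varepsilon_t|\le\frac\gamma2\sum_t\alpha_t^2+x/\gamma$ with probability at least $1-2e^{-x}$.*

*(b) If events $I_t\in\mathcal F_t$, $t\le n$, satisfy $P(I_t\mid\mathcal F_{t-1})\le j/n$, then at most $2j+x$ of them occur, with probability at least $1-e^{-x}$.*

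We also need three approximations. For a cube $Q$, let $p_Q(x)\in\mathbb R^D$ list the monomials of degree at most $r$ in the coordinates that map $Q$ onto $[0,1]^d$.

**Lemma 3.2.** *Let $g=m-\mu$ with $m\in\Sigma(s,L)$ and $|\mu|\le L$.*

*(a) On a cube $Q\subset[0,1]^d$ of side $h$, we have $|g-\beta^\top p_Q|\le Ch^s$ for some $|\beta|\le C$.*

*(b) For $0<\delta\le1$, the ball $\Sigma(s,L)$ contains a $\delta$-net in the supremum norm with at most $\exp(C\delta^{-1/u})$ elements.*

*(c) For $1\le M\le n$ there is a map $\phi$ into the unit ball of a Euclidean space, not depending on $g$, such that $|g-\langle\vartheta,\phi\rangle|\le CM^{-\kappa}$ on $[0,1]^d$ for some $|\vartheta|\le C\ell M^{1/2-\kappa}$.*

The exponents in (3) enter only through the following relation.

**Proposition 3.3.** *Let $1\le A\le A^*$, $B=n\rho_n(A)$, $B^{1+2u}\le M\le n$ and $\theta=(B/M)^{1/2}$. Then $\theta^2\le M^{-2u/(2u+1)}\le M^{-\kappa}$ and*
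$$nA\le M^{2+\kappa}\theta^{3+1/u}. \tag{4}$$
*Equality holds in (4) at $M=B^{1+2u}$ if $u\ge1/2$, and at $M=n$ if $u<1/2$.*

We now describe one *stage* of the test. Fix a candidate mean $|\mu|\le L$, a number $A\ge1$, and $B=n\rho_n(A)$. Put
$$g=m-\mu,\qquad g_t=g(X_t),\qquad \mathcal E=\sum_{t=1}^ng_t^2 .$$
After date $t$ we would like to bet the amount $Y_t-\mu$ on a fresh return at the point $X_t$, which would earn $g_t^2$ on average. However, the regressor may never come back to that point. The stage therefore stores the bet as inventory at nearby points, releases the inventory slowly, and executes it wherever the regressor goes.

Round $X_t$ to a point $x_t$ of a grid $\mathcal X$ with at most $n^C$ points, so that $|g(x_t)-g_t|\le1/n$. A stage of size $M$, where $B^{1+2u}<M\le n$, is offered at most $M$ dates. Whether date $t$ is offered is decided before $Y_t$ is seen. Set
$$\theta=\sqrt{\frac BM},\quad K=\lceil\theta^{-1/s}\rceil^d,\quad N=\Big\lceil\frac MK\Big\rceil,\quad \Lambda=\frac{M^{1-\kappa}}B,\quad b=\frac{D\ell^2}\Lambda,\quad \eta=\frac{\ell^2nAK}{M^2}.$$
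Such a stage exists only if $A<A^*$. Proposition 3.3 gives $K\le nAK/M\le CM\theta$. Also $\theta\le B^{-u}$, which is polynomially small in $n$. These facts and Proposition 3.3 yield
$$\Lambda\ge1,\qquad \eta\le1,\qquad K\ell^3\le M,\qquad \Lambda\,nAK\theta/M\le CB. \tag{5}$$

Partition $[0,1]^d$ into $K$ equal cubes, called cells. The offered dates with $x_t$ in a given cell $Q$ are grouped into consecutive *episodes* of $N$ dates. A new episode opens as soon as the previous one is complete, so there are at most $2K$ episodes in all. Each episode starts with a matrix $G=I/n$, capacities $c(x)=1/|\mathcal X|$ and inventories $v(x)=0$, for $x\in Q\cap\mathcal X$. The stage also keeps a single vector $a$, initially zero, in the space of Lemma 3.2(c).

Before every date, the current values define in each cell the set
$$S=\big\{x\in Q\cap\mathcal X:\ |\langle a,\phi(x)\rangle|\le10b,\ \ p_Q(x)^\top G^{-1}p_Q(x)\le\ell^2/N\big\}.$$
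Call $y\in S$ *covered* if there are weights $q$, supported on $S$, with
$$\sum_xq(x)p_Q(x)=p_Q(y),\qquad \sum_x|q(x)|\le D,\qquad |q(x)|\le c(x). \tag{6}$$
Let $Z$ be the set of uncovered points of $S$. At an offered date, the stage acts as follows in the cell of $x_t$.

1. Take the position $H_t=\langle a,\phi(x_t)\rangle$.
2. If $x_t$ is covered, the date is *served*. Let $q_t$ be the solution of (6) for $y=x_t$ of least Euclidean norm. Release $z_t(x)=\{q_t(x)/(\Lambda c(x))\}^2v(x)$, and replace $v$ by $v-z_t+(Y_t-\mu)q_t$.
3. Otherwise the date is *passed on*, and $z_t=0$. If $x_t\in Z$, call the date a *miss* and multiply $c$ by $1+\eta$ on $Z$.
4. Add $p_Q(x_t)p_Q(x_t)^\top$ to $G$, and add $\frac12\{\sum_xz_t(x)\phi(x)-H_t\phi(x_t)\}$ to $a$.
5. If now $|v(x)|>\ell^2\Lambda c(x)$ for some $x$, raise an *alarm* and stop.

The *gain* of the stage is $T=\sum H_t(Y_t-\mu)$, summed over the offered dates. We record three properties of a stage.

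**Proposition 3.4.** *In every cell and at every date, $\sum_{x\in Z}c(x)<D$.*

**Proposition 3.5.** *W.o.p., if $A_n\le A$, the stage passes on at most $M/2$ dates.*

**Proposition 3.6.** *(a) If $m$ is constant and $|m-\mu|\le1/n$, then w.o.p. there is no alarm and $T\le C\ell^3B$.*

*(b) For every $m$, w.o.p., if there is no alarm and $\mathcal E\ge B$, then*
$$T\ge\frac12\sum_{t\ \mathrm{served}}g_t^2-C\ell^5\sqrt{B\mathcal E}.$$

The *cascade* for $(\mu,A)$ runs stages of sizes $n,n/2,n/4,\dots$, as long as the size exceeds $B^{1+2u}$. Every date is offered to the first stage, and a date passed on is offered at once to the next. Dates that no stage serves go to a final stage of size $B^{1+2u}$. Any stage discards dates in excess of its size. With $\mathcal N$ the $B^{-u}$-net of Lemma 3.2(b), the final stage computes
$$T_*=\max_{f\in\mathcal N}\sum_t\big[(Y_t-\mu)^2-\{Y_t-f(X_t)\}^2\big]$$
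over its dates. The cascade rejects if there is an alarm, or if $T_*$ plus the sum of all gains exceeds $\ell^5B$.

Our test rejects $\mathcal P_0$ if, for every $\mu\in n^{-1}\mathbb Z\cap[-L,L]$, the cascade rejects for some $A\in\{1,2,4,\dots\}$ with $A\le2n$. The next two theorems are the main result.

**Theorem 3.7.** *This test satisfies*
$$\sup_{P\in\mathcal P_0}P(\text{reject})\to0,\qquad \sup_{P\in\mathcal P}P\big(\text{accept},\ V_n\ge\ell^{13}\rho_n(A_n)\big)\to0 .$$

For the converse, let $\mathcal P(A)$ consist of the processes in $\mathcal P$, with their natural filtration, for which every $P_t$ has a Lebesgue density bounded by $A$. All of them have $A_n\le A$.

**Theorem 3.8.** *Let $2\le A\le n$, where $A$ may depend on $n$. Every sequence of tests satisfies*
$$\sup_{P\in\mathcal P(A)\cap\mathcal P_0}P(\text{reject})+\sup_{P\in\mathcal P(A)}P\big(\text{accept},\ V_n\ge\ell^{-2s-4}\rho_n(A)\big)\ge1-o(1).$$
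*If $s\ge d/2$, there is a single rule for drawing $X_t$ given the observed past such that this remains true when the regressors are known to follow that rule.*

The upper bound extends to longer lags.

**Corollary 3.9.** *Fix an integer $\tau\ge1$, and replace $\mathcal F_{t-1}$ by $\mathcal F_{t-\tau}$ both in (1) and in the definition of $P_t$. Then there is a test for which the conclusions of Theorem 3.7 hold.*

## 4. Implications for return prediction

### 4.1. The prior step: generated regressors

Let $W_t$ be adapted state variables with envelope mass $A_n^W$. Let $X_t=\Gamma_t(W_t)$, where the map $\Gamma_t$ is fitted on the information in $\mathcal F_{t-1}$. For example, $X_t$ may consist of a bond forecast and the variables that produced it. If at most $J$ different maps are used in the sample, then
$$A_n\le J A_n^W. \tag{7}$$
Indeed, the sum of the $J$ images of the envelope of $W$ dominates every $P_t$.

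Hence, under (1), refitting the first step whenever the sample doubles costs at most a logarithmic factor in Theorem 3.7, whatever method is used for the fit. The first step must use past data only. A full-sample fit is not covered.

### 4.2. Persistence and longer horizons

Suppose that the predictive law of $W_t$ is $N(\mu_t,\Omega)$ with a fixed nonsingular $\Omega$. Let $r_i$ be the sample range of the $i$th coordinate of $\Omega^{-1/2}\mu_t$. Maximising the normal density over the corresponding box of means gives
$$A_n^W\le\prod_i\big(1+r_i/\sqrt{2\pi}\big).$$
For a fixed stationary Gaussian autoregression this is at most a power of $\log n$, with probability tending to one. For a scalar Gaussian random walk the bound is of order $\sqrt n$, which exceeds $A^*$.

If the lagged return is itself a regressor, the one-step predictive laws are degenerate, and Corollary 3.9 with $\tau=2$ is the appropriate statement. The corollary also allows overlapping returns over a fixed horizon of at most $\tau$ years.

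### 4.3. The size of the exponents

Table 1 compares the rates for $s=2$.

**Table 1:** Exponents $e$ of the detection boundary $n^{-e}$ for $s=2$. The first row is the classical result.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Independent regular design | 8/9 | 4/5 | 8/11 | 2/3 | 8/13 |
| Fixed $A\ge2$ | 9/11 | 5/7 | 11/17 | 3/5 | 28/55 |
| $A\ge A^*$ | 4/5 | 2/3 | 4/7 | 1/2 | 4/9 |
| Threshold $A^*$ | $n^{1/10}$ | $n^{1/6}$ | $n^{3/14}$ | $n^{1/4}$ | $n^{8/45}$ |

## 5. Concluding remarks and outlook

In model (1), the worst-case difficulty of detecting predictable returns is governed by how predictable the regressors are. For $2\le A\le n$, the boundary is $\rho_n(A)$ up to logarithms. A predictive density bounded by two already rules out the rate for independent data. Detection nevertheless stays polynomially easier than estimation as long as $A$ is polynomially smaller than $A^*$.

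The lower bound is a minimax statement, and its processes are nonstationary and depend on $n$. Further structure, such as uniform mixing, can permit faster rates. We do not determine the transition from $A=1$ to $A=2$, the exact logarithmic factors, or the boundary for growing horizons. The tuning of the test is asymptotic, and a version for short annual series remains to be developed.

## Appendix A. Proofs

**Proof of Lemma 3.1.** For (a), apply Markov's inequality to the two supermartingales $\exp(\pm\gamma\sum\alpha_t\varepsilon_t-\frac{\gamma^2}2\sum\alpha_t^2)$. For (b), use $\mathbb E\exp(\sum_t1_{I_t})\le\{1+(e-1)j/n\}^n\le e^{2j}$. □

**Proof of Lemma 3.2.** Part (a) is Taylor's theorem. Part (b) is the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For (c), let $J$ be the least integer with $2^{Jd}\ge M$. Give $\phi(x)$ one block for each dyadic cube $Q$ of side $2^{-j}$, $0\le j\le J$, equal to $1_Q(x)p_Q(x)/\sqrt{D(J+1)}$. Then $|\phi|\le1$.

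Let $g^{(j)}$ be the piecewise polynomial from (a) at level $j$, and $g^{(-1)}=0$. On each cube of level $j$, the polynomial $g^{(j)}-g^{(j-1)}$ has supremum, and hence coefficients, at most $C2^{-js}$. Thus $g^{(J)}=\langle\vartheta,\phi\rangle$ with
$$|\vartheta|^2\le C(J+1)\sum_{j\le J}2^{j(d-2s)}\le C\ell^2M^{1-2\kappa}.$$
Finally, $|g-g^{(J)}|\le CM^{-u}\le CM^{-\kappa}$. □

**Proof of Proposition 3.3.** The first claim follows from $B\le M^{1/(2u+1)}$. The right side of (4) equals
$$B^{3/2+1/(2u)}\,M^{1/2+\kappa-1/(2u)}.$$
If $u\ge1/2$, the exponent of $M$ is nonnegative. The minimum is then at $M=B^{1+2u}$ and equals $B^{2u+3/2}$, which is $nA$ by (3).

If $u<1/2$, the exponent is $(2u-1)(1+u)/(2u)<0$. The minimum is then at $M=n$ and equals $n^{2+u}\rho_n(A)^{(3u+1)/(2u)}=nA$. □

**Proof of Proposition 3.4.** Suppose that $c(Z):=\sum_Zc(x)\ge D$. Let $\bar c=c/c(Z)$, a probability measure with full support on $Z$. The polynomials of degree at most $r$, restricted to $Z$, form a subspace of $L^1(\bar c)$ of dimension at most $D$. By Auerbach's lemma, it has a basis $(e_i)$ of unit vectors whose coordinate functionals have norm one.

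Since $\int\sum_i|e_i|\,d\bar c\le D$, some $y\in Z$ has $\sum_i|e_i(y)|\le D$. Hence $|f(y)|\le D\|f\|_{L^1(\bar c)}$ for every $f$ in the subspace. By the Hahn–Banach theorem, there are weights with $|q|\le D\bar c\le c$ such that $f(y)=\sum_Zq(x)f(x)$ for all these $f$. So $q$ satisfies (6) and $y$ is covered, a contradiction. □

**Proof of Proposition 3.5.** Before an alarm we have $|v|\le\ell^2\Lambda c$. Since $|q_t|\le c$, this gives $|z_t(x)|\le\ell^2|q_t(x)|/\Lambda$, and so $\sum_x|z_t(x)|\le b$. Moreover, $|\langle a,\phi\rangle|\le10b$ on the support of $z_t$. Step 4 therefore increases $|a|^2$ by at most
$$10b^2-H_t^2+\tfrac12b^2+\tfrac12H_t^2 .$$
Summing, we obtain on every path
$$2|a|^2+\sum_tH_t^2\le21Mb^2. \tag{A.1}$$
A date is passed on for one of three reasons.

*The position exceeds $10b$ in absolute value.* By (A.1), this happens at most $0.21M$ times.

*The second condition defining $S$ fails at $x_t$.* Step 4 then multiplies $\det G$ by at least $1+\ell^2/N$, where $\ell^2/N\le1$ by (5). Within an episode, $\det G$ is nondecreasing and stays between $n^{-D}$ and $(1+Dn)^D$. So this happens at most $CN/\ell$ times per episode, and at most $CM/\ell$ times in all.

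*The date is a miss.* Regard $P_t$ and $\nu$ as measures on $\mathcal X$ through the rounding. Let $Z_{t,Q}$ be the uncovered set of cell $Q$ before date $t$, taken empty after an alarm. It is $\mathcal F_{t-1}$-measurable. By Lemma 3.1(b), w.o.p. for all $Q$ and all $j\in\{1,\dots,n\}$, at most $2j+\ell^2$ dates satisfy both $x_t\in Z_{t,Q}$ and $P_t(Z_{t,Q})\le j/n$. Every other miss in $Q$ has $\nu(Z_{t,Q})>j/n$.

A capacity starts at $1/|\mathcal X|$, and by Proposition 3.4 it is below $D$ whenever it is about to be raised. Each point is therefore raised at most $C\ell/\eta$ times per episode. If $Q$ has $k_Q$ episodes, integration against $\nu$ gives the pathwise bound
$$\sum_{t\ \text{a miss in }Q}\nu(Z_{t,Q})\le Ck_Q\,\nu(Q)\,\ell/\eta .$$
With $F_Q=nk_Q\nu(Q)\ell/\eta$, the number of misses in $Q$ is thus at most $2j+\ell^2+CF_Q/j$ for each $j\le n$. It is also at most $n$. Optimising over $j$ bounds it by $C(\sqrt{F_Q}+\ell^2)$.

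Now $\sum_Qk_Q\le2K$ and $\sum_Q\nu(Q)=A_n\le A$. By the Cauchy–Schwarz inequality and (5), the total number of misses is at most
$$C\sqrt{nAK\ell/\eta}+CK\ell^2\le CM/\sqrt\ell .$$
The three counts add up to less than $M/2$. □

**Proof of Proposition 3.6.** We have $M^{1-\kappa}b=D\ell^2B$ and $\kappa\le1/2$, so (A.1) gives $\sum H_t^2\le C\ell^4B^2$. Lemma 3.1(a) with $\gamma=1/(\ell B)$ shows that, w.o.p.,
$$\Big|\sum_tH_t\varepsilon_t\Big|\le C\ell^3B. \tag{A.2}$$

(a) Since $|g_t|\le1/n$, we have $|\sum H_tg_t|\le C\ell^2B$. With (A.2), this bounds $T$.

For the alarm, fix $x\in\mathcal X$. Let $\bar v_t$ be the value of $v(x)/(\Lambda c(x))$ after date $t$, before any new episode is opened. Then
$$\bar v_t=(1-\zeta_t^2)\alpha_t\bar v_{t-1}+\zeta_t(Y_t-\mu),$$
where $\alpha_t\in[0,1]$ accounts for a raised capacity or a new episode. Here $\zeta_t=q_t(x)/(\Lambda c(x))$ if date $t$ is served in the cell of $x$, and $\zeta_t=0$ otherwise. Both coefficients are known before $Y_t$, and $|\zeta_t|\le1$. By (1),
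$$\mathbb E[e^{\bar v_t}\mid\mathcal F_{t-1},X_t]\le\exp\Big\{(1-\zeta_t^2)\alpha_t\bar v_{t-1}+\frac{\zeta_t^2}2+\frac1n\Big\}\le e^{1/n}\max\big(e^{\bar v_{t-1}},e^{1/2}\big).$$
Bounding the maximum by the sum gives $\mathbb Ee^{\bar v_t}\le Cn$. The same holds for $-\bar v_t$. Markov's inequality and a union bound over $x$ and $t$ show that w.o.p. there is no alarm.

(b) Take the inner product of the final value of $a$ with $\vartheta$ from Lemma 3.2(c). Step 4 and (A.1) give
$$\Big|\sum_tH_tg_t-\sum_t\sum_xz_t(x)g(x)\Big|\le2|a||\vartheta|+CM^{-\kappa}\sum_t(b+|H_t|)\le C\ell M^{1-\kappa}b\le C\ell^3B, \tag{A.3}$$
where $t$ runs over the offered dates.

For a served date put $\tilde g_t=\sum_xq_t(x)g(x)$. By (6) and Lemma 3.2(a), $|\tilde g_t-g_t|\le C\theta$. If $v_e$ is the last inventory of episode $e$, step 2 telescopes to
$$\sum_t\sum_xz_t(x)g(x)=\sum_{t\ \mathrm{served}}(Y_t-\mu)\tilde g_t-\sum_e\sum_xv_e(x)g(x). \tag{A.4}$$
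By Lemma 3.1(a) with $\gamma=1/4$, and because $M\theta^2=B$, the first sum on the right is w.o.p. at least
$$\sum_{t\ \mathrm{served}}\big(g_t\tilde g_t-\tfrac18\tilde g_t^2\big)-4\ell^2\ge\frac12\sum_{t\ \mathrm{served}}g_t^2-CB. \tag{A.5}$$

It remains to bound the unexecuted inventory. By Proposition 3.4, a miss adds less than $\eta D$ to the total capacity of its episode. This total is therefore at most $1+\eta DN\le C\ell^2nA/M$. As there is no alarm,
$$\sum_x|v_e(x)|\le C\ell^4\Lambda\,nA/M .$$
Let $\mathcal E_e$ be the sum of $g_t^2$ over the dates of episode $e$. If $v_e(x)\ne0$, then $x$ belonged to $S$ at some date of that episode. With $G$ taken at that date and $\beta$ from Lemma 3.2(a),
$$\{\beta^\top p_Q(x)\}^2\le\frac{\ell^2}N\,\beta^\top G\beta\le\frac{C\ell^2}N\,(\mathcal E_e+N\theta^2).$$
Hence $|g(x)|\le C\ell(\theta+\sqrt{\mathcal E_e/N})$. There are at most $2K$ episodes, $\sum_e\mathcal E_e\le\mathcal E$ and $\mathcal E\ge B$, so
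$$\sum_e\big(\theta+\sqrt{\mathcal E_e/N}\big)\le2K\theta+\sqrt{2K\mathcal E/N}\le CK\theta\sqrt{\mathcal E/B}.$$
By the last inequality in (5), the inventory term in (A.4) is at most $C\ell^5\sqrt{B\mathcal E}$ in absolute value. Together with (A.2)–(A.5), this proves (b). □

**Proof of Theorem 3.7.** For $f\in\mathcal N$ write $f_t=f(X_t)-\mu$. The summand in $T_*$ is $2f_tg_t-f_t^2+2f_t\varepsilon_t$.

Let $m$ be constant, and choose the grid value $\mu$ with $|m-\mu|\le1/n$. Apply Lemma 3.1(a) with $\gamma=1$ and $x=\log|\mathcal N|+\ell^2\le CB$, and take a union bound over $\mathcal N$. This gives $T_*\le CB$ w.o.p. A cascade has at most $C\ell$ stages. By Proposition 3.6(a), w.o.p. it raises no alarm and its statistic is at most $C\ell^4B<\ell^5B$. This holds for all dyadic $A$ at once, whatever the value of $A_n$. So the test accepts w.o.p.

Now let $m$ be arbitrary, and fix $(\mu,A)$. Take $f\in\mathcal N$ within $B^{-u}$ of $m$. The final stage has at most $B^{1+2u}$ dates, so $\sum(f_t-g_t)^2\le B$ over them. Lemma 3.1(a) with $\gamma=1/4$ gives, w.o.p.,
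$$T_*\ge\frac12\sum_{t\ \text{in the final stage}}g_t^2-CB .$$
Work on this event and on those of Propositions 3.5 and 3.6(b). Suppose that $A_n\le A$, that $\mathcal E\ge B$, and that there is no alarm. By induction over the stages, no date is discarded. Each date is thus served by exactly one stage or reaches the final one. The statistic of the cascade is therefore at least
$$\tfrac12\mathcal E-C\ell^6\sqrt{B\mathcal E}.$$
Consequently there is a constant $C_0$ such that, w.o.p. and for all $(\mu,A)$ on the grids,
$$A_n\le A\ \text{ and }\ \mathcal E\ge C_0\ell^{12}n\rho_n(A)\quad\Longrightarrow\quad\text{the cascade rejects.} \tag{A.6}$$
Take the dyadic $A\in[A_n,2A_n)$, for which $\rho_n(A)\le2\rho_n(A_n)$. Since $\mathcal E\ge nV_n$ for every $\mu$, the second claim follows. □

**Proof of Theorem 3.8.** We may assume $A\le A^*$, since lowering $A$ to $A^*$ shrinks the class and leaves $\rho_n(A)$ unchanged. Let $B=n\rho_n(A)$, and let $M$ be the point of equality in Proposition 3.3. Put
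$$\theta_0=\sqrt{B/M},\qquad \theta=\theta_0\ell^{-s-1},\qquad w=\frac M{nA}\le\frac12 .$$
Then
$$M\theta_0^{2+1/u}\le1,\qquad wM\theta_0^{3+1/u}=M^{-\kappa}, \tag{A.7}$$
with equality in the first relation if $u\ge1/2$.

*The regression functions.* Split $[0,1]^d$ into a left and a right half. Place $K\asymp h^{-d}$ disjoint cubes of side $h=C_1\theta^{1/s}$ in the right half. Give each such cell local coordinates $y\in[-3,3]^d$. Fix a smooth $\psi$, compactly supported in $(-3,3)^d$ and equal to one on $[-2,2]^d$.

Put $\lambda=M\theta^2/K$, which tends to zero by (A.7). Let $\pi_*=1/2$ if $u\ge1/2$, and $\pi_*=\lambda$ otherwise. For independent fair signs $\xi_1,\dots,\xi_K$, define
$$U_\xi(x)=\theta\,\psi(y)\,(\xi_k-\pi_*y_1)\quad\text{on cell }k,$$
and $U_\xi=0$ elsewhere. For $C_1$ large, $U_\xi\in\Sigma(s,L/2)$.

*An ideal process.* Each cell starts *open*, with a number $\pi_k=0$. At each date an *attempt* is made with probability $M/(n\ell)$. An attempt picks a cell $k$ uniformly. If the cell is open, it proposes a point $x$ uniformly from the slab
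$$|y_1-\pi_k/\pi_*|\le w,\qquad |y_i|\le1\quad(i\ge2).$$
It then draws a sign $R$ with mean $\theta(\xi_k-\pi_k)$ and replaces $\pi_k$ by $\pi_k+R\theta(1-\pi_k^2)$. If now $|\pi_k|>\pi_*$, an *exit* occurs, which is handled as follows.

- If $u\ge1/2$, the cell is closed.
- If $u<1/2$ and $\xi_k=\operatorname{sign}\pi_k$, the cell is closed with probability $2|\pi_k|/(1+|\pi_k|)$, and $\pi_k$ is then set to $\xi_k$. In all other cases with $u<1/2$, the cell stays open and $\pi_k$ is reset to zero.

Some proposals are *displayed*, meaning that $(X_t,Y_t)=(x,R)$. The display rule, given below, does not use $\xi$ or the current $R$. At all other dates, $X_t$ is uniform on the left half and $Y_t$ is an independent fair sign.

Average over $\xi$. By Bayes' rule and induction, the $\xi_k$ are independent with means $\pi_k$, given the record of all draws so far. Indeed, $R$ is then a fair sign, and the update of $\pi_k$ is the posterior mean. At an exit with $u<1/2$, the cell closes with probability $|\pi_k|$, while each value of $\xi_k$ occurs together with an open cell with probability $(1-|\pi_k|)/2$. Thus each $\pi_k$ is a martingale, and $Y_t$ is a fair sign given the past and $X_t$.

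The predictive density of $X_t$ is at most $2$ on the left half. On the right half it is at most
$$\frac M{n\ell}\cdot\frac1K\cdot\frac C{wh^d}\le\frac{CA}\ell\le A,$$
whichever proposals are displayed and however $R$ is drawn. These bounds and the conditional mean of $Y_t$ pass to the natural filtration by the tower property. Signs satisfy (1) by Hoeffding's lemma. So the averaged ideal law $P_0$ belongs to $\mathcal P(A)\cap\mathcal P_0$.

Each update by $R$ adds at most $\theta^2$ to the conditional mean of $\pi_k^2$, and on average there are at most $M/\ell$ updates. Therefore $\mathbb E\sum_{\text{exits}}\pi_k^2\le M\theta^2/\ell=K\lambda/\ell$, with $\pi_k$ evaluated at the moment of exit. The expected number of closed cells is at most $4K\lambda/\ell$ if $u\ge1/2$. If $u<1/2$, it is
$$\mathbb E\sum_{\text{exits}}|\pi_k|\le\frac{K\lambda}{\ell\pi_*}=\frac K\ell .$$
In both cases, on average at most $CM/\ell^2$ attempts hit closed cells.

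On the slab, $\psi=1$ and $|U_\xi|\ge\theta/4$. The ideal mean of $R$ there is $U_\xi(x)+\Delta$, where
$$\Delta=\theta(\pi_*y_1-\pi_k),\qquad|\Delta|\le\theta\pi_*w .$$
We must remove $\Delta$ to obtain processes that satisfy (1).

*The case $u\ge1/2$.* Display every proposal. In the real process, let $m=U_\xi$ and draw $R$ with mean $m(x)$, keeping all other rules. This process belongs to $\mathcal P(A)$. Its rule for drawing $X_t$ is a function of the observed past and is the same as under $P_0$.

By (A.7), $|\Delta|\le M^{-1/2}$. By the chain rule, the Kullback–Leibler divergence between the real and the ideal process is at most $C(M/\ell)M^{-1}\to0$, for each $\xi$. Their total variation distance therefore tends to zero. In particular, at least $M/(3\ell)$ dates are displayed, with probability tending to one.

*The case $u<1/2$.* Here $M=n$. Lay a grid of mesh $\delta=(n\ell)^{-1/d}$ with a uniform random shift. On each small cube $j$ inside the right half, take a smooth bump $\chi_j$ supported in that cube. Let it equal one on the *plateau* of points at distance at least $\delta/\ell$ from the cube's boundary, with derivatives of order $i$ bounded by a constant times $(\ell/\delta)^i$. With further independent fair signs $\omega_j$, let
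$$m=U_\xi+b_0\sum_j\omega_j\chi_j,\qquad b_0=c_0(\delta/\ell)^s .$$
For $c_0>0$ small, $m\in\Sigma(s,L)$. By (A.7),
$$\theta\pi_*w\asymp n^{-u}\ell^{-(s+1)(3+1/u)}, \tag{A.8}$$
so $|\Delta|\le b_0$. By (3), $\theta$ is polynomially larger than $n^{-u}$. Hence $b_0=o(\theta)$ and $\delta=o(h)$.

Call a proposal *eligible* if it lies on the plateau of a cube $j$ that contains no earlier proposal. In the real process, display an eligible proposal with probability $(1+\omega_j\Delta/b_0)/2$, and display no other proposal. For a displayed proposal, draw $R$ with mean $m(x)=U_\xi(x)+b_0\omega_j$. For any other proposal, draw $R$ with its ideal mean. Given $\xi$, $\omega$ and the shift, this process belongs to $\mathcal P(A)$.

Each $\omega_j$ is used at most once. After averaging over it, the display probability is $1/2$, and the mean of $b_0\omega_j$ given a display is $\Delta$. The process averaged over $\omega$ is thus exactly the ideal process in which eligible proposals are displayed by a fair coin.

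It remains to show that most proposals are eligible. The proposals of the ideal process are independent of the shift, so each misses the plateaus with probability at most $C/\ell$.

To count repeated cubes, put $W=\pi_*w$. Since $\theta^2\le n^{-2u/(2u+1)}$ and $2u/(2u+1)>u$, relation (A.8) gives $W\ge\theta$. Fix an interval $I$ of half-length $W$. Let $F$ be convex with $|F'|\le2W$, and with $F''=1$ on the concentric interval of half-length $2W$.

Then $F(\pi_k)$ is a submartingale. Each proposal in cell $k$ made while $\pi_k\in I$ raises its conditional mean by at least $\theta^2/4$. Since $|\pi_k|\le1$, its total increase is at most $4W$. So, given any history, the expected number of later proposals in cell $k$ with $\pi_k\in I$ is at most $16W/\theta^2$.

A fixed point can lie in the slab only while $\pi_k$ is in one such interval, and the proposal density is at most $C/(wh^d)$. Given a proposal, the expected number of later proposals within distance $\delta$ in the maximum norm is therefore at most
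$$C\delta^d\cdot\frac1{wh^d}\cdot\frac W{\theta^2}\le C\delta^dM=\frac C\ell .$$
In all, on average at most $CM/\ell^2$ attempts fail to give an eligible proposal. There are $(1+o_P(1))M/\ell$ attempts. So again at least $M/(3\ell)$ dates are displayed, with probability tending to one.

*Conclusion.* In both cases, $|m(X_t)|\ge\theta/5$ at displayed dates and $m(X_t)=0$ at the others. With probability tending to one, the latter are the majority. Pair each displayed date with one of them, and use $(\alpha-\mu)^2+\mu^2\ge\alpha^2/2$. Under the mixture $\bar P$ of the real processes, with probability tending to one,
$$nV_n\ge\frac{M\theta^2}{150\,\ell}\ge\ell^{-2s-4}B .$$
The observations have laws under $\bar P$ and $P_0$ whose total variation distance tends to zero. The sum of the two suprema is therefore at least $P_0(\text{reject})+\bar P(\text{accept})-o(1)=1-o(1)$. □

**Proof of Corollary 3.9.** Each residue class of dates modulo $\tau$ satisfies (1) for the correspondingly thinned filtration. Its length is of order $n$, and its envelope mass is at most $A_n$. Run the cascades on each class, with the same grid of values $\mu$. Reject if, for every $\mu$, some cascade on some class rejects.

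The size tends to zero by a union bound. For every $\mu$, some class carries at least $\mathcal E/\tau\ge nV_n/\tau$ of the sum $\mathcal E$. Since $n\rho_n(A)$ is nondecreasing in both $n$ and $A$, implication (A.6) applies to that class. □

## References

Aumann, R. J., Maschler, M. (1995). *Repeated Games with Incomplete Information*. MIT Press, Cambridge.

Block, A., Rakhlin, A., Shetty, A. (2024). On the Performance of Empirical Risk Minimization with Smoothed Data. *Proceedings of the 37th Conference on Learning Theory*.

Campbell, J. Y., Thompson, S. B. (2008). Predicting Excess Stock Returns Out of Sample: Can Anything Beat the Historical Average? *The Review of Financial Studies*, 21(4), 1509–1531.

Clarkson, K. L. (1995). Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *Journal of the ACM*, 42(2), 488–499.

Dasgupta, A., Drineas, P., Harb, B., Kumar, R., Mahoney, M. W. (2009). Sampling Algorithms and Coresets for $\ell_p$ Regression. *SIAM Journal on Computing*, 38(5), 2060–2078.

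Guay, A., Guerre, E. (2006). A Data-Driven Nonparametric Specification Test for Dynamic Regression Models. *Econometric Theory*, 22(4), 543–586.

Guerre, E., Lavergne, P. (2002). Optimal Minimax Rates for Nonparametric Specification Testing in Regression Models. *Econometric Theory*, 18(5), 1139–1171.

Haghtalab, N., Roughgarden, T., Shetty, A. (2021). Smoothed Analysis with Adaptive Adversaries. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Ingster, Yu. I., Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Kasparis, I., Andreou, E., Phillips, P. C. B. (2015). Nonparametric Predictive Regression. *Journal of Econometrics*, 185(2), 468–494.

Lai, T. L., Wei, C. Z. (1982). Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems. *The Annals of Statistics*, 10(1), 154–166.

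Lin, L., Ying, M., Ghosh, S., Khamaru, K., Zhang, C.-H. (2023). Statistical Limits of Adaptive Linear Models: Low-Dimensional Estimation and Inference. arXiv:2310.00532.

Mammen, E., Rothe, C., Schienle, M. (2012). Nonparametric Regression with Nonparametrically Generated Covariates. *The Annals of Statistics*, 40(2), 1132–1170.

Rakhlin, A., Sridharan, K., Tewari, A. (2011). Online Learning: Stochastic, Constrained, and Smoothed Adversaries. *Advances in Neural Information Processing Systems*, 24.

Scholz, M., Sperlich, S., Nielsen, J. P. (2016). Nonparametric Long Term Prediction of Stock Returns with Generated Bond Yields. *Insurance: Mathematics and Economics*, 69, 82–96.

Sperlich, S. (2009). A Note on Non-parametric Estimation with Predicted Variables. *The Econometrics Journal*, 12, 382–395.

Stambaugh, R. F. (1999). Predictive Regressions. *Journal of Financial Economics*, 54(3), 375–421.

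van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Vovk, V., Takemura, A., Shafer, G. (2005). Defensive Forecasting. *Proceedings of the 10th International Workshop on Artificial Intelligence and Statistics*.

Welch, I., Goyal, A. (2008). A Comprehensive Look at the Empirical Performance of Equity Premium Prediction. *The Review of Financial Studies*, 21(4), 1455–1508.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E., Xie, Y. (2026). On Regression with Estimated Covariates and Conditional Effects Given the Propensity Score. arXiv:2607.27685.
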